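# Finite-Time Blow-Up in High-Order Scalar Quadratic PDEs that Pass the PIE Stability Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jagt, Seiler and Peet proposed a test for global stability of scalar quadratic Partial Differential Equations (PDEs), based on the Partial Integral Equation (PIE) representation. The test proves exponential $L_2$-decay of solutions that are assumed to exist for all time. We show that this conclusion cannot be improved to global existence, or to a bound in $L_\infty$, even for parabolic equations and data that are small in $L_2$. For every sufficiently large even $N$, we construct a scalar semilinear parabolic PDE of order $N$ on an interval whose nonlinearity is quadratic, has polynomial coefficients, and conserves the $L_2$ norm. The PDE passes the test with the identity as Lyapunov operator, yet every $L_2$-ball about the origin contains an initial state whose solution becomes unbounded in finite time. The proof fits the nonlinearity to a self-similar profile, and establishes solvability of the resulting linear system by reduction modulo a prime. The required order is very large, and we do not determine the least one.

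## I. INTRODUCTION

This paper asks how much a Lyapunov certificate in $L_2$ can say about the solutions of a quadratic PDE. As an illustration, take the surface growth equation [3], [4] with hinged Boundary Conditions (BCs),
$$u_t=-u_{ssss}-(u_s^2)_{ss},\qquad u(t,\pm1)=u_{ss}(t,\pm1)=0 .$$
The nonlinearity contributes only a boundary flux to the derivative of $\|u\|_{L_2}^2$, and on a periodic domain it contributes nothing. For Burgers' equation, such a cancellation keeps all solutions smooth. For the surface growth equation, the $L_2$ norm is too weak for the usual arguments, and we know of no proof of either regularity or blow-up for real solutions.

Jagt, Seiler and Peet [1] automated the search for such cancellations. They considered scalar PDEs of any order $N$, with arbitrary products of two derivatives of order below $N$, and gave an operator inequality that implies exponential decay in $L_2$. Richardson et al. [2] extended the framework to polynomial PDEs and to stability on $L_2$-balls. In both works, solutions exist for all time by definition. This leaves open whether the certificate itself prevents singularities.

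Blow-up in the presence of both dissipation and an energy identity is known in other settings. It occurs in shell models [5], [6] and in Tao's averaged Navier–Stokes equation [7]. For the Navier–Stokes equations themselves, see [8] for blow-up under smooth forcing and for references to recent unforced announcements. None of these systems is a scalar PDE with a local nonlinearity. Local models have been proposed as a simpler setting [9], [10], but we know of no blow-up result for a parabolic equation that passes the test in [1].

A meaningful example should have two properties.

1. It should be semilinear and parabolic, so that the singularity is caused neither by ill-posedness nor by a lack of diffusion.
2. It should pass the test exactly, with no forcing and with regular coefficients.

We construct such examples for all sufficiently large even orders. The idea of prescribing a rational profile and then solving for the equation is borrowed from Pierre and Schmitt [11], who used it for reaction–diffusion systems. Here the equation must also be scalar, quadratic, energy-conserving and semilinear, and most of the work lies in meeting these constraints simultaneously.

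## II. PROBLEM FORMULATION

### A. Notation

We write $H_N$ for the $L_2$-Sobolev space of order $N$, and $k^{(j)}:=k(k-1)\cdots(k-j+1)$. For a prime $p$, the ring of rationals with denominator prime to $p$ is $\mathbb Z_{(p)}$. We fix the constants
$$K:=10^4,\quad c:=4K^2,\quad r:=2c,\quad d:=2c-1,\quad D:=d+r .$$
Throughout, $N$ is even and sufficiently large in terms of these constants, and
$$n:=N-3c,\qquad M:=N-1-2c,\qquad L:=-(-\partial_s^2)^{N/2}.$$

### B. Objectives and Approach

We consider PDEs on $s\in[-1,1]$ of the form
$$\textbf{PDE:}\qquad u_t=Lu+\sum_{i,j=0}^{N-1}\beta_{ij}(s)\,\partial_s^iu\,\partial_s^ju, \tag{1}$$
$$\textbf{BCs:}\qquad u(t)\in X_B:=\{u\in H_N \mid \partial_s^{2i}u(\pm1)=0,\ 0\le i<N/2\}.$$
A *classical solution* on $[0,T)$ is a solution in $C^1([0,T);X_B)$. It is uniquely determined by $u(0)$, by Duhamel's formula and Grönwall's inequality.

The map $\partial_s^N:X_B\to L_2$ has an inverse $\mathcal T$. By [1], the fundamental state $\mathbf v=\partial_s^Nu$ satisfies a PIE $\partial_t\mathcal T\mathbf v=\mathcal A\mathbf v+\mathcal B[\mathbf v\otimes\mathbf v]$. The test in [1, Thm. 13] asks for $\epsilon,\delta>0$ and a self-adjoint partial integral operator $\mathcal P$ with
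$$\mathcal P\succeq\epsilon I,\qquad \mathcal A^*\mathcal P\mathcal T+\mathcal T^*\mathcal P\mathcal A\preceq-\delta\,\mathcal T^*\mathcal T,\qquad \mathcal K_{\rm lin}[\mathcal T^*\mathcal P\mathcal B]=0. \tag{2}$$
By polarization, the last condition is equivalent to $\langle\mathcal T\mathbf v,\mathcal P\mathcal B[\mathbf v\otimes\mathbf v]\rangle_{L_2}=0$ for all $\mathbf v\in L_2$.

Our goal is to find polynomials $\beta_{ij}$ such that (2) holds with $\mathcal P=I$, while a classical solution satisfies $|u(t,0)|\to\infty$ in finite time. This is Theorem 6.

In Section III, we parameterize a linear space of scale-invariant, energy-conserving nonlinearities. In Section IV, we apply them to a fixed profile and show that, for suitable profiles, energy conservation is the only further constraint on the output. This yields an exact self-similar solution on $\mathbb R$ in Section V, which we transfer to the interval in Section VI.

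## III. A MAP FROM SYMBOLS TO CONSERVATIVE NONLINEARITIES

Given variables $k,l$, we set $m:=N-1-k-l$. Let $\Lambda$ be the set of integer points with $k,l,m\ge c$.

**Definition 1 (Admissible Symbols).** A real polynomial $b(k,l)$ is *admissible*, written $b\in\mathcal S$, if

- **(S1)** $b(k,l)=b(l,k)$ and $b(k,l)+b(l,m)+b(m,k)=0$;
- **(S2)** $b$ vanishes on $\Lambda$;
- **(S3)** $b$ has total degree at most $N$, and degree at most $M$ in $k$.

For $b\in\mathcal S$, we expand $\tilde b:=k^{(c)}l^{(c)}m^{(c)}b=\sum\gamma_{ij}k^{(i)}l^{(j)}$ and define
$$\mathcal N_b(u):=\sum_{i,j}\gamma_{ij}\,s^{i+j-N}\,\partial_s^iu\,\partial_s^ju .$$

Let $\theta:=s\partial_s$. For $b=\sum b_{ij}k^il^j$, write $b[V,W]:=\sum b_{ij}\,\theta^iV\,\theta^jW$. Since $s^i\partial_s^i=\theta^{(i)}$, we have $\mathcal N_b(u)=s^{-N}\tilde b[u,u]$. Since $c$ is even, we also have $s^{-N}(N-1-\theta)^{(c)}W=\partial_s^c(s^{c-N}W)$. Therefore
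$$\mathcal N_b(u)=\partial_s^c\big(s^{c-N}\,b[V,V]\big),\qquad V:=\theta^{(c)}u. \tag{3}$$

**Lemma 2.** *If $b\in\mathcal S$, then $\gamma_{ij}=0$ unless $1\le i,j\le N-1$ and $i+j\ge N$. Moreover, $\int u\,\mathcal N_b(u)\,ds=0$ for all $u\in C_c^\infty(\mathbb R)$.*

*Proof.* The polynomial $\tilde b$ has degree at most $M+2c=N-1$ in each variable. It vanishes at all nonnegative integer points with $k+l\le N-1$. Newton's interpolation formula then gives $\gamma_{ij}=0$ for $i+j<N$, and the first claim follows.

Let $u\in C_c^\infty(0,\infty)$. Define a linear functional on polynomials in three independent variables by
$$k^il^jm^h\mapsto\int s^{-N}\,\theta^iu\,\theta^ju\,\theta^hu\,ds .$$
It is invariant under permutations of the variables. By integration by parts, it vanishes on multiples of $k+l+m-(N-1)$. By (S1), it therefore vanishes on $\tilde b$, which means that $\int u\,\mathcal N_b(u)\,ds=0$.

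The variational derivative of this cubic functional thus vanishes for $s>0$. Its coefficients are polynomials in $s$, so it vanishes on $\mathbb R$. ∎

## IV. RATIONAL REPRESENTATION OF SELF-SIMILAR PROFILES

### A. A Basis of Rational Functions

Let $y$ denote the similarity variable, and set $Y:=-y^N$ and $x:=1/(1-Y)$. Then $\theta=y\partial_y=NY\partial_Y$ and $\theta x=Nx(x-1)$. For a polynomial $f(\lambda)$, define
$$\langle f\rangle:=\sum_{j\ge1}f(Nj)\,Y^j .$$
This is a bijection from polynomials of degree less than $e$ onto polynomials in $x$ of degree at most $e$ that vanish at $Y=0$. We have $\theta\langle f\rangle=\langle\lambda f\rangle$, and
$$\langle f\rangle=-\sum_{j\le0}f(Nj)\,Y^j\qquad\text{for }|Y|>1. \tag{4}$$
These facts follow by applying powers of $\theta$ to $\langle1\rangle=x-1$.

### B. The Action of a Symbol on a Profile

Given a prime $p$ and a real polynomial $z$ of degree less than $p+r$, define
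$$q(\lambda):=(\lambda+c)^{(c)}z(\lambda),\qquad Q(\lambda):=(\lambda-1)^{(c-1)}(\lambda+c)^{(c)}.$$
The roots of $Q$ are nonzero integers in $[-c,c]$. The *profile* associated with $z$ is the function $U$ with $U(0)=0$ and $\theta U=\langle q\rangle$. It is even and analytic on $\mathbb R$. By (4),
$$U(y)=-q(0)\log(1+|y|)+O(1),\qquad |\partial_y^iU|\le C_i(1+|y|)^{-i}\quad(i\ge1). \tag{5}$$

The function $V:=\theta^{(c)}U=\langle Qz\rangle$ has degree at most $p+D$ in $x$. We thus obtain a linear map
$$\Phi_z:\mathcal S\to\mathcal W,\qquad \Phi_z(b):=b[V,V].$$
Here $\mathcal W$ is the space of polynomials in $x$ of degree at most $2p+2D+N$ that vanish to second order at $Y=0$. Its dimension is $2p+2D+N-1$.

Energy conservation prevents $\Phi_z$ from being onto. Indeed, define
$$\ell_z(W):=\int_0^\infty U\,\partial_y^c(y^{c-N}W)\,dy=\int_0^\infty y^{-N}VW\,dy .$$
Apply Lemma 2 to $U$, cut off smoothly at $|y|\sim R$. By (5), the error is $O(R^{1-N}\log^3R)$, so $\int_{\mathbb R}U\mathcal N_b(U)\,dy=0$. The integrand is even, and hence $\ell_z\circ\Phi_z=0$ by (3). If $z\ne0$, then $\ell_z\neq0$ on $\mathcal W$, because $\ell_z((1-x)V)>0$.

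The next result is the main step. It provides profiles for which there is no other constraint.

**Proposition 3.** *There exist a prime $p$ and polynomials $z_{\zeta,\rho}$ of degree less than $p+r$, depending continuously on $\zeta\in[0,1]$ and $\rho\in\mathbb R\setminus\{0\}$, with the following properties.*

1. *$z_*:=z_{0,\rho}$ is nonzero and independent of $\rho$, and $z_*(0)=0$.*
2. *For $\zeta>0$, we have $z_{\zeta,\rho}(0)\ne0$ and $z_{\zeta,\rho}(N)=\rho\,z_{\zeta,\rho}(0)$.*
3. *For $z=z_{\zeta,\rho}$, the range of $\Phi_z$ is $\ker\ell_z$ whenever $\zeta>0$ is sufficiently small, uniformly for $\rho$ in compact subsets of $\mathbb R\setminus\{0\}$.*

*Proof.* The proof occupies the Appendix. It starts from a profile with a factor $x^p$. Modulo $p$, this factor has zero derivative, so the profile behaves like a polynomial plus a small pole. The rank can then be computed by interpolation on lines. ∎

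## V. A SELF-SIMILAR SOLUTION ON THE LINE

**Theorem 4.** *For every sufficiently large even $N$, there exist $b\in\mathcal S$, $\kappa\ne0$ and an even analytic function $U_0$ such that*
$$\bar u(t,s):=U_0\big(s/|t|^{1/N}\big)+\kappa\log|t|$$
*solves $\bar u_t=L\bar u+\mathcal N_b(\bar u)$ for $t<0$ and $s\in\mathbb R$. With $\varrho:=|s|+|t|^{1/N}$, it satisfies*
$$|\bar u-N\kappa\log\varrho|\le C,\qquad|\partial_s^i\bar u|\le C_i\,\varrho^{-i}\quad(i\ge1). \tag{6}$$

*Proof.* Let $U$ be the profile associated with $z$. For $\omega>0$, put $\tau=\omega|t|$ and consider
$$U(s/\tau^{1/N})-\tfrac{q(0)}N\log\tau .$$
By scaling, this function solves the equation if and only if $\mathcal N_b(U)=R$, where
$$R:=\tfrac\omega N\big(\theta U+q(0)\big)+\sigma\,\partial_y^NU,\qquad\sigma:=(-1)^{N/2}.$$

We have
$$y^N(\theta U+q(0))=-\langle q(\lambda-N)\rangle,\qquad y^N\partial_y^NU=\langle(\lambda-1)^{(N-1)}q\rangle .$$
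Both polynomials in brackets are divisible by $(N-1-\lambda)^{(c)}$. Consequently,
$$R=\partial_y^c(y^{c-N}W),\qquad W:=\Big\langle-\tfrac\omega N\,z(\lambda-N)+\sigma(\lambda-1)^{(N-1-c)}q(\lambda)\Big\rangle. \tag{7}$$
By (3), it suffices to solve $\Phi_z(b)=W$.

The degree of $W$ in $x$ is less than $N+p+r$. Hence $W\in\mathcal W$ exactly when its coefficient of $Y$ vanishes, that is, when
$$z(N)=\rho(\omega)\,z(0),\qquad\rho(\omega):=\frac{\sigma\,c!\,\omega}{(N+c)!}.$$
We therefore take $z=z_{\zeta,\rho(\omega)}$. It remains to find a zero of the continuous function
$$E(\zeta,\omega):=\ell_z(W)=\int_0^\infty UR\,dy .$$

At $\zeta=0$ we have $q(0)=0$, so $U=U_\infty+O(y^{-N})$ for a constant $U_\infty$. The first term in (7) shows that $\int_0^\infty\theta U\,dy=0$. Integration by parts then gives
$$E(0,\omega)=-\frac{\omega}{2N}\int_0^\infty(U-U_\infty)^2dy+\int_0^\infty(\partial_y^{N/2}U)^2dy .$$
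Both integrals are positive, since $U$ is bounded and nonconstant. Thus $E(0,\cdot)$ changes sign at some $\omega_0>0$.

For small $\zeta>0$, the function $E(\zeta,\cdot)$ still has a zero in $[\omega_0/2,2\omega_0]$. At this zero, Proposition 3 provides $b$ with $\Phi_z(b)=W$. Finally, $\kappa:=-q(0)/N$ is nonzero, $\omega$ can be absorbed into $U_0$, and (6) follows from (5). ∎

## VI. BLOW-UP IN A PDE THAT PASSES THE STABILITY TEST

We now localize $\bar u$. We do not need $\bar u$ to be stable, because we are free to choose the initial state. The argument follows the usual pattern of removing finitely many unstable modes [12] and gluing an inner solution to an outer one [13].

Let $\mathcal N:=\mathcal N_b$, and let $\mathcal D$ be its linearization at $\bar u$. By Lemma 2 and (6),
$$\mathcal D=\sum_{i=1}^{N-1}a_i(t,s)\,\partial_s^i,\qquad|a_i|\le C\varrho^{\,i-N}. \tag{8}$$
For functions on a time interval $[-\tau_0,0)$, we use the norm $\|f\|_*:=\sup_t|t|^{\gamma+1/N}\|f(t)\|_{L_\infty}$.

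**Lemma 5.** *There exist $\gamma\in(0,1/N)$ and $C$ with the following property. For each $\tau_0\in(0,1]$, there is a linear map $f\mapsto w$ such that $w_t-Lw-\mathcal Dw=f$ on $(-\tau_0,0)\times\mathbb R$ in the sense of distributions, and*
$$\|w(t)\|_{C^{N-1}[-1,1]}\le C|t|^{-\gamma}\|f\|_*,\qquad|w(t,0)|\le C|t|^{1-1/N-\gamma}\|f\|_* .$$

*Proof.* Let $\mathcal E$ be the Banach space of $W\in C^{N-1}(\mathbb R)$ with finite norm
$$\|W\|_{\mathcal E}:=\|\partial^{N-1}W\|_{L_\infty}+\sum_{i\le N-2}|\partial^iW(0)| .$$
For $t\in[-1,-2^{-N}]$, (8) gives $|\mathcal DW|\le C(1+|s|)^{-1}\|W\|_{\mathcal E}$.

The operator $e^{hL}$ is convolution with $h^{-1/N}G(s/h^{1/N})$, where $G$ is a Schwartz function. For $h\le1$, it is bounded on $\mathcal E$, and it maps $L_\infty$ to $\mathcal E$ with norm $O(h^{-1+1/N})$. Picard iteration therefore solves the linear equation on $[-1,-2^{-N}]$, for any initial state in $\mathcal E$ and any bounded forcing.

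For the unforced solution with $w(-1)=W$, define $(\mathcal MW)(s):=2^{N-1}w(-2^{-N},s/2)$. Let $\mathcal M_0$ be the same map with $\mathcal D$ omitted. The functions $\partial^{N-1}(\mathcal M-\mathcal M_0)W$, for $\|W\|_{\mathcal E}\le1$, are uniformly $O((1+|s|)^{-1})$ and uniformly $\frac12$-Hölder, by Duhamel's formula. Hence $\mathcal M-\mathcal M_0$ is compact.

By the semigroup property, $\|\partial^{N-1}\mathcal M_0^jW\|_{L_\infty}\le\|G\|_{L_1}\|W\|_{\mathcal E}$ for every $j$. The powers of $\mathcal M$ are thus bounded modulo compact operators, and its essential spectral radius is at most one. Its spectrum outside the closed unit disk is therefore discrete. Choose $\gamma\in(0,1/N)$ so that there is no spectrum on the circle of radius $2^{N\gamma}$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections inside and outside this circle.

Put $h_j:=\tau_0^{1/N}2^{-j}$. On $[-1,-2^{-N}]$, the function $w_j(t,s):=h_j^{1-N}w(h_j^Nt,h_js)$ must solve the same equation, with forcing of size $O(h_j^{-N\gamma}\|f\|_*)$. These pieces fit together if the states $W_j:=w_j(-1)$ satisfy $W_{j+1}=\mathcal MW_j+F_j$. Here $F_j$ is the contribution of the forcing, and $\|F_j\|_{\mathcal E}\le Ch_j^{-N\gamma}\|f\|_*$. We take
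$$W_j:=\sum_{i<j}\mathcal M^{j-1-i}\Pi_-F_i-\sum_{i\ge j}\mathcal M^{j-1-i}\Pi_+F_i .$$
Summing the geometric series gives $\|w_j(t)\|_{\mathcal E}\le Ch_j^{-N\gamma}\|f\|_*$. Undoing the scaling gives both estimates. ∎

**Theorem 6.** *For every sufficiently large even $N$, there exist real polynomials $\beta_{ij}$ and $\kappa\neq0$ such that the PDE (1) has the following properties.*

1. *The test (2) holds with $\mathcal P=I$, $\epsilon=1$ and $\delta=2(\pi/2)^N$. Every classical solution satisfies $\frac{d}{dt}\|u\|_{L_2}^2=-2\|\partial_s^{N/2}u\|_{L_2}^2$.*
2. *For every $\varepsilon_0>0$, there exist $T<\infty$ and a classical solution on $[0,T)$ with $\|u(0)\|_{L_2}<\varepsilon_0$ and*
$$u(t,0)=\kappa\log(T-t)+O(1)\qquad\text{as }t\uparrow T .$$

*In particular, $\|u(t)\|_{L_\infty}$ and $\|\mathbf v(t)\|_{L_2}$ tend to infinity, and no global classical solution starts from $u(0)$.*

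*Proof.* Let $\chi(s):=(1-s^{4N})^N$, and take the nonlinearity in (1) to be
$$\mathcal N_\chi(u):=\chi\,\mathcal N(\chi u).$$
It has polynomial coefficients and order at most $N-1$ in each factor.

*The test.* For $u\in X_B$, the function $\chi u$ is an $H_N$-limit of functions in $C_c^\infty(-1,1)$. Lemma 2 therefore gives $\langle u,\mathcal N_\chi(u)\rangle_{L_2}=0$. Expanding $u$ in a sine series, we also find
$$\langle u,Lu\rangle_{L_2}=-\|\partial_s^{N/2}u\|^2_{L_2}\le-(\pi/2)^N\|u\|^2_{L_2}.$$
This proves the first claim.

*The perturbation equation.* Let $\psi\in C_c^\infty(-1,1)$ satisfy $0\le\psi\le1$ and equal one near $0$. By (6), we can choose its support so small that $\|\psi\bar u(t)\|_{L_2}<\varepsilon_0/2$ for $-1\le t<0$. We seek $u=\psi\bar u+w$ on $[-\tau_0,0)$.

The coefficients of $\mathcal N_\chi-\mathcal N$ are $O(s^{3N})$, while $|\partial_s^i\bar u|\le C|s|^{-N}$ for $0\le i<N$. Where $\psi\ne1$, the function $\bar u$ and its derivatives are bounded. The equation for $w$ is thus
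$$w_t-Lw-\mathcal Dw=f_0+\mathcal D_1w+\mathcal N_\chi(w), \tag{9}$$
where $f_0$ is bounded and $\mathcal D_1$ is a linear operator of order at most $N-1$ with bounded coefficients.

*Gluing.* Choose smooth cutoffs as follows. The function $\chi_0\in C_c^\infty(-1,1)$ equals one near $0$. The function $\chi_1\in C_c^\infty(-1,1)$ equals one on the support of $\chi_0$. The function $\chi_2$ vanishes near $0$ and equals one on the support of $1-\chi_0$.

Given $f$, let $w_1$ be the solution from Lemma 5 with forcing $\chi_0f$. Let $w_2$ solve $\partial_tw_2-Lw_2=(1-\chi_0)f$ from the zero state, with the forcing extended oddly across $s=\pm1$. Then
$$\|w_2(t)\|_{C^{N-1}}\le C\|f\|_*\int_{|t|}^{\infty}(\tau-|t|)^{-1+1/N}\tau^{-\gamma-1/N}d\tau\le C|t|^{-\gamma}\|f\|_* .$$

Set $\mathcal Rf:=\chi_1w_1+\chi_2w_2$. Then $(\partial_t-L-\mathcal D)\mathcal Rf=f-\mathcal Hf$, where
$$\mathcal Hf:=[L+\mathcal D,\chi_1]w_1+[L,\chi_2]w_2+\mathcal D(\chi_2w_2).$$
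These terms have order at most $N-1$, and their coefficients are bounded because they vanish near $s=0$. Thus $w=\mathcal Rf$ solves (9) if
$$f=f_0+\mathcal Hf+\mathcal D_1\mathcal Rf+\mathcal N_\chi(\mathcal Rf).$$

In the norm $\|\cdot\|_*$, the constant, linear and quadratic parts of the right-hand side have sizes $O(\tau_0^{\gamma+1/N})$, $O(\tau_0^{1/N})$ and $O(\tau_0^{1/N-\gamma})$. For small $\tau_0$, the contraction principle gives a solution with $\|f\|_*\le C\tau_0^{\gamma+1/N}$. After decreasing $\tau_0$, we have $\|u(-\tau_0/2)\|_{L_2}<\varepsilon_0$. By Lemma 5, $w(t,0)=w_1(t,0)\to0$, so $u(t,0)=\kappa\log|t|+O(1)$.

*Regularity.* The coefficients of $\mathcal N_\chi$ vanish to order at least $N+2$ at $\pm1$. The odd periodic extension of $u$ therefore solves an equation of the form (1) with $C^{N+1}$ coefficients. It is bounded in $C^{N-1}$, locally in time.

If $u$ is locally bounded in $H_j$ for a real $j\in[N-1,2N]$, then the nonlinearity is locally bounded in $H_{j-N+1}$. Duhamel's formula then makes $u$ continuous in $H_{j+1/2}$ at later times. Iterating gives $u\in C((-\tau_0,0);H_{2N})$, and the equation gives $u\in C^1((-\tau_0,0);H_N)$. The BCs hold by oddness. Shifting time by $T:=\tau_0/2$ completes the proof. ∎

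## VII. PDEs FOR WHICH THE TEST EXCLUDES UNBOUNDED SOLUTIONS

Each term of $\mathcal N_b$ scales like a product containing exactly $N$ derivatives. A standard interpolation argument shows that $N-1$ derivatives would not suffice.

**Proposition 7.** *Suppose that (1) satisfies (2), that $\beta_{ij}\in L_\infty$, and that $\beta_{ij}=0$ for $i+j\ge N$. Then every classical solution on a finite interval $[0,T)$ is bounded in $L_\infty$. This holds for every even $N\geq2$.*

*Proof.* By (2), $\langle u,\mathcal Pu\rangle_{L_2}$ is nonincreasing, so $\|u\|_{L_2}$ is bounded. Let $F$ denote the quadratic term. The Gagliardo–Nirenberg inequality gives $\|F\|_{L_2}\le C(1+\|Lu\|_{L_2}^{1-1/(2N)})$. Hence
$$\tfrac{d}{dt}\|\partial_s^{N/2}u\|_{L_2}^2\le-\|Lu\|_{L_2}^2+\|F\|_{L_2}^2\le C .$$
The claim follows from $H_{N/2}\subset L_\infty$. ∎

## VIII. CONCLUSION

For all sufficiently large even orders, we have constructed scalar quadratic parabolic PDEs that pass the test of [1] and have solutions that become unbounded in finite time. The decay estimate of [1] remains valid while these solutions exist. However, it cannot be supplemented by global existence or by a bound in any norm that controls $L_\infty$, even on a small $L_2$-ball. An additional hypothesis, such as the one in Proposition 7, is needed to exclude this behavior.

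The construction uses variable coefficients and a very large order. We do not claim that the blow-up is stable. The least possible order remains undetermined, as does the constant-coefficient case, which includes the surface growth equation.

## APPENDIX

We prove Proposition 3. We repeatedly use the fact that rank cannot increase under specialization of parameters or reduction modulo $p$. Arguments of this kind, including the use of piecewise linear weights in Part D, are standard for maximal rank problems; see e.g. [14].

### A. Choice of the Prime and of the Interpolation Lines

Let $a:=\lceil n/3\rceil+K$ and $S_2:=k^2+l^2+m^2$. For $13\le f\le3c$, let $F_f$ be the form of degree $f-12$ obtained by multiplying either $k+l-2m$ or $k^2+l^2-2m^2$ by a power of $S_2$. Define
$$F_{f,i}:=F_f\,(klm)^{2i}S_2^{6-3i},\qquad i=0,1,2 .$$
These forms have degree $f$ and satisfy (S1).

Substitute $m=-k-l$ in $(klm)^aF_{f,i}$, and write the result as $\sum b_{jj'}k^jl^{j'}$. Let $\Gamma_f$ be the $3\times3$ integer matrix with entries
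$$\sum_{j,j'}b_{jj'}\frac{(e+j+d-1)!\,(e'+j'+d-1)!}{(e-1)!\,(e'-1)!},$$
with columns indexed by $i$ and rows by $(e,e')=(1,1),(1,r),(r,r)$.

**Lemma 8.** *There is a prime $p\in(100N,200N)$ modulo which every $\Gamma_f$ is invertible.*

*Proof.* In this proof, put $y:=\xi(1-\xi)$. By Euler's beta integral, the entries of $\Gamma_f$ are
$$\int_0^{1/2}F_{f,i}(\xi,1-\xi,-1)\,y^{a+d}\,w(\xi)\,d\xi,\qquad w=1,\quad \xi^{r-1}+(1-\xi)^{r-1},\quad y^{r-1},$$
up to nonzero row factors involving only primes below $2N$.

Recall that three functions form a Chebyshev system if no nontrivial combination has three zeros. The functions $F_{f,i}(\xi,1-\xi,-1)$ form such a system on $(0,\frac12)$. Indeed, they equal a fixed nonvanishing function times the powers $0,1,2$ of the strictly monotone function $y^2/(8(1-y)^3)$.

The three weights $w$ also form a Chebyshev system, by Rolle's theorem. The ratio of the derivatives of the last two is
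$$-\sum_{i,j\ge1,\ i+j=r-1}\xi^{-i}(1-\xi)^{-j}.$$
This function is strictly concave and symmetric about $\frac12$, so it is strictly monotone on $(0,\frac12)$.

Andréief's identity expresses the determinant of the integrals as an integral of the product of the two collocation determinants. This product has a fixed sign, so $\det\Gamma_f\ne0$.

Each integral equals $\int_0^1y^{a+d}d\xi=(a+d)!^2/(2a+2d+1)!$ times a rational function of $a$ that does not depend on $N$. Apart from primes below $2N$, each $\det\Gamma_f$ is therefore a nonzero rational number with numerator and denominator $N^{O(1)}$. Only boundedly many primes above $2N$ divide any of these determinants. The number of primes in $(100N,200N)$ tends to infinity. ∎

We fix this $p$. All congruences below are modulo $p$.

Next we choose an integer $\alpha\in(p/3,2p/3)$, put $\alpha':=\alpha+2-p$, and choose integer *corners*
$$1=v_1<\dots<v_{K/2}=\alpha,\qquad0=v_1'>\dots>v'_{K/2-1}=\alpha'.$$
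The intervals between consecutive corners of either sequence are called *edges*. Let $\mathcal L$ consist of the $K$ numbers $Ne$, where the *exponent* $e$ is a corner or $\alpha+1$. They are distinct modulo $p$. We call
$$\nu_1:=N\alpha,\qquad\nu_2:=N(\alpha+1),\qquad\nu_3:=N\alpha'\equiv N(\alpha+2)$$
the *central* elements. We require the following.

- **(G0)** All edges have length between $10$ and $N/10$.
- **(G1)** No element of $\mathcal L\setminus\{0,N\}$ is congruent to an integer in $[-2N,2N]$.
- **(G2)** If $\nu,\nu',\nu''\in\mathcal L$ are not all in $\{0,N\}$, then $\nu+\nu'+\nu''-(N-1)$ is not congruent to an integer in $[-c,c]$. Repetitions are allowed.
- **(G3)** $N(3\alpha+i)\not\equiv N-1$ for $|i|\le N/5$.

Such a choice exists. The conditions involving only $0,N,\nu_1,\nu_2,\nu_3$ exclude fewer than $13N$ values of $\alpha$. Having fixed $\alpha$, choose the other corners successively, in windows of length $p/(10K)$ about equally spaced positions. This ensures (G0). Condition (G1) excludes at most $5$ of any $100$ consecutive integers, and (G2) excludes boundedly many.

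Write $\nu*\nu':=N-1-\nu-\nu'$. The *nodes* of $\nu\in\mathcal L$ are the $2K$ numbers $\nu'$ and $\nu*\nu'$, for $\nu'\in\mathcal L$. They are distinct modulo $p$. This follows from (G2), and by inspection when all elements involved lie in $\{0,N\}$.

### B. Interpolation by Admissible Symbols

**Lemma 9.** *Let $R=\mathbb Z_{(p)}$ or $\mathbb Q$. Suppose that $g_\nu\in R[k]$, for $\nu\in\mathcal L$, have degree at most $M$ and satisfy*
$$g_\nu(\nu')=g_{\nu'}(\nu),\qquad g_\nu(\nu')+g_\nu(\nu*\nu')+g_{\nu'}(\nu*\nu')=0 \tag{10}$$
*for all $\nu,\nu'\in\mathcal L$. Then some $b\in\mathcal S$ with coefficients in $R$ satisfies $b(k,\nu)=g_\nu(k)$ for all $\nu\in\mathcal L$.*

*Proof.* For a polynomial $t(k,l,m)$, define
$$[t]:=2t(k,l,m)+2t(l,k,m)-t(m,l,k)-t(l,m,k)-t(k,m,l)-t(m,k,l).$$
This satisfies (S1). It is admissible if $t$ vanishes on $\Lambda$, has total degree at most $N$, and has degree at most $M$ along every line on which one of $k,l,m$ is constant.

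We first match the values at the nodes. Let $\Sigma$ consist of the permutations of the points $(\nu,\nu',\nu*\nu')$. There are at most $3K^2$ such points, and they are distinct modulo $p$. By (10), the $g_\nu$ prescribe a function $\beta$ on $\Sigma$ that satisfies (S1).

Each point of $\Sigma$ has a coordinate in $\mathcal L$, say $l$. The polynomial $(l-c)^{(n)}$ vanishes on $\Lambda$. It is a unit at that point, by (G1) and by inspection for $l=0,N$. Multiplying by at most $3K^2$ linear factors isolates the point within $\Sigma$. We can thus find $t$ of degree at most $n+3K^2\le M$ that vanishes on $\Lambda$ and equals $\beta/6$ on $\Sigma$. Then $[t]=\beta$ on $\Sigma$.

After subtracting $[t]$, we may assume that each $g_\nu$ vanishes at its nodes. With
$$P(k):=\prod_{\nu\in\mathcal L}(k-\nu),$$
we then have $g_\nu(k)=P(k)P(N-1-\nu-k)h(k)$, where $\deg h\le M-2K$. Expand
$$\tfrac13\big(2h(k)+h(N-1-\nu-k)\big)=\sum_j\gamma_j(k-c)^{(j)},$$
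and set
$$t_\nu:=P(k)P(m)\,\frac{P(l)}{(l-\nu)P'(\nu)}\sum_j\gamma_j(k-c)^{(j)}\frac{(l-c)^{((n-j)_+)}}{(\nu-c)^{((n-j)_+)}} .$$

On $\Lambda$ we have $(k-c)+(l-c)\le n-1$, so the sum vanishes there. Its degree is at most $M-2K$. Along each of the three directions, only two of the three $P$-factors vary. Hence $[t_\nu]$ is admissible. Substitution shows that $[t_\nu]$ equals $g_\nu$ on $l=\nu$ and vanishes on $l=\nu'$ for every other $\nu'\in\mathcal L$. Summing over $\nu$ completes the proof. ∎

### C. The Rank at the Limiting Profile

An *end point* is a pair $(Nv,Ne)$, where $v$ is a corner and $e$ is an integer in a closed edge with endpoint $v$. We exclude the two pairs $(\nu_1,\nu_1)$ and $(\nu_3,\nu_3)$. Let $\mathcal S_0\subset\mathcal S$ consist of the symbols that vanish at all end points.

For a corner $v$ and $\nu=Nv$, put $W_\nu(k):=\prod(k-Ne)$, where $e$ runs over the integers interior to the edges at $v$. Put $W_{\nu_2}:=1$. Lemma 9 produces an element of $\mathcal S_0$ provided that

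- each $g_\nu$ is a multiple of $W_\nu$, and
- $g_\nu(\nu')=0$, unless $\nu,\nu'$ are both central or one of them is $\nu_2$.

For parameters $\varepsilon,\eta$, define $z_*$ by
$$\langle z_*\rangle=Y^\alpha x^p\big(1+Y+Y^2+\eta(\varepsilon x+\varepsilon^rx^r)\big).$$
Since $Y=1-1/x$, the right-hand side is a polynomial in $x$ of degree at most $p+r$. Its expansions at $Y=0$ and $Y=\infty$ show that
$$z_*(Ne)=0\ \ (\alpha'<e<\alpha),\qquad z_*(N\alpha')\ne0,\qquad z_*(N\alpha)=1+\eta(\varepsilon+\varepsilon^r). \tag{11}$$

We have
$$\theta(Y^\alpha x^pf)=Y^\alpha x^p\big(\theta+N\alpha+Np(x-1)\big)f. \tag{12}$$
It follows that $\Phi_{z_*}(b)=Y^{2\alpha}x^{2p}\,\Psi(b)$, where
$$\Psi(b)\in\mathcal C:=\operatorname{span}\{x^j \mid -4\le j\le2D+N\}.$$

**Lemma 10.** *There exist real $\varepsilon,\eta$ such that $z_*(N\alpha)\ne0$ and $\Psi(\mathcal S_0)$ has codimension at most one in $\mathcal C$.*

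*Proof.* For symbols over $\mathbb Z_{(p)}$, the minors of $\Psi$ lie in $\mathbb Z_{(p)}[\varepsilon,\eta]$. It thus suffices to prove the rank bound modulo $p$, with $\varepsilon,\eta$ indeterminate. A minor that is nonzero modulo $p$ is nonzero for generic real parameters.

Modulo $p$, the last term in (12) disappears. Set
$$V_0:=Q(\theta)\big(Y^\alpha(1+Y+Y^2)\big),\qquad V_1:=Q(\theta)\big(Y^\alpha(\varepsilon x+\varepsilon^rx^r)\big).$$
Then $\Psi=\Psi_0+2\eta\Psi_1+\eta^2\Psi_2$, where
$$Y^{2\alpha}(\Psi_0,\Psi_1,\Psi_2)=\big(b[V_0,V_0],\ b[V_0,V_1],\ b[V_1,V_1]\big).$$
The powers of $x$ in $\Psi_0$ are at most $0$. By (S3), those in $\Psi_1$ are at most $D+M$.

Divide the coefficients of $x^1,\dots,x^{D+M}$ by $\eta$ and the higher ones by $\eta^2$. Then set $\eta=0$. It now suffices to prove corank at most one, over $\mathbb F_p(\varepsilon)$, for the map with the following three blocks:

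- **(I)** the five coefficients of $\Psi_0$;
- **(II)** the coefficients of $x^1,\dots,x^{D+M}$ in $\Psi_1$;
- **(III)** the coefficients of $x^j$ in $\Psi_2$, for $D+M<j\le2D+N$.

*Step 1: Block III is onto, on the kernel of Blocks I and II.* Let $P_1(k):=(k-c)^{(\lceil n/3\rceil)}P(k)$, which has degree $a$. Consider
$$b=P_1(k)P_1(l)P_1(m)F_{f,i},\qquad\mu:=3a+f\in[3a+13,N].$$
At each point of $\Lambda$, some coordinate is less than $c+n/3$, so $b$ vanishes there. Its degree in $k$ is at most $2a+3c\le M$. Thus $b$ is admissible. It vanishes on every line $l=\nu\in\mathcal L$, so $b\in\mathcal S_0$ and $\Psi_0=\Psi_1=0$.

Write $\Psi_2=\varepsilon^2T_1+2\varepsilon^{r+1}T_2+\varepsilon^{2r}T_3$, and put $(e_1,e_2,e_3):=(2,r+1,2r)$. The polynomial $T_h$ has degree at most $\mu+2d+e_h$. Since $\theta x^e=Ne(x^{e+1}-x^e)$, the coefficients at these three degrees are $N^{\mu+2d}$ times a column of $\Gamma_f$. By Lemma 8, combinations of the three symbols make them arbitrary.

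Multiply the coefficient of $x^j$ by $\varepsilon^{\mu+2d-j}$, which rescales rows and columns, and set $\varepsilon=0$. Only the three leading coefficients survive. We obtain the unit vector at every position $j=\mu+2d+e_h$. These positions cover Block III, because
$$3a+13+2d+2\le D+M+1,\qquad N-(3a+13)\ge r,\qquad N+2d+2r=2D+N .$$
It remains to show that Blocks I and II together have corank at most one.

*Step 2: A formula for Blocks I and II.* Write $g_i:=b(\cdot,\nu_i)$, $W_i:=W_{\nu_i}$ and $a_i:=Q(\nu_i)$. By (G1), $a_i\not\equiv0$. We have
$$\Psi_0=\sum_{i,j=1}^3a_ia_j\,g_i(\nu_j)\,Y^{i+j-2}.$$

Let $C$ be the polynomial with $C(N(\alpha+j))=\binom{j+r-1}{r-1}$, and put $\phi:=Q\cdot(\varepsilon+\varepsilon^rC)$. Then $V_1=\sum_{j\ge\alpha}\phi(Nj)Y^j$. For $j\ge2\alpha+2$, the coefficient of $Y^j$ in $b[V_0,V_1]$ is $H(Nj)$, where
$$H(\lambda):=\sum_{i=1}^3a_i\,(g_i\phi)(\lambda-\nu_i),\qquad\deg H<D+M .$$
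The Taylor coefficients of $x^e$ are $\binom{j+e-1}{e-1}$. For $1\le e\le D+M<p$, these form a basis of the polynomials in $j$ of degree less than $D+M$. Block II is therefore equivalent to $H$.

Put $\lambda_\nu:=N-1-\nu$ and $\lambda_*:=2\nu_2$. These $K+1$ numbers are distinct modulo $p$, by (G2).

*Step 3: Polynomials $H$ that vanish at these points.* In Lemma 9, take $g_\nu=0$ for noncentral $\nu$, and take
$$g_i(k)=W_i(k)P(k)P(N-1-\nu_i-k)h_i(k).$$
Then $\Psi_0=0$ and
$$H=P(N-1-\lambda)\sum_ia_iA_i(\lambda)h_i(\lambda-\nu_i),\qquad A_i(\lambda):=(W_iP\phi)(\lambda-\nu_i).$$

We claim that $\gcd(A_1,A_2,A_3)=\lambda-\lambda_*$. A common root $\nu_2+k$ satisfies
$$(P\phi)(k)=(W_1P\phi)(k+N)=(W_3P\phi)(k-N)=0 .$$
If $k$ were transcendental over $\mathbb F_p$, this would force $C(k)=C(k+N)$, which is a nontrivial polynomial equation over $\mathbb F_p$. Hence $k$ is algebraic. The factor $\varepsilon+\varepsilon^rC$ then does not vanish at $k$ or $k\pm N$, and two cases remain.

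Suppose that $Q(k)=0$. By (G1), $k\pm N$ are not roots of $PQ$, so $W_1(k+N)=W_3(k-N)=0$. This is impossible: after division by $N$, the roots of $W_1$ and those of $W_3$ are at distance at least $4$ modulo $p$.

Suppose that $P(k)=0$, so that $k\equiv Ne$ for an exponent $e$. By (G1), $Q(k\pm N)\ne0$. By (G0), the conditions $(W_1P)(k+N)=0$ and $(W_3P)(k-N)=0$ require, respectively,
$$e\in\{0,\ v_{K/2-1},\ \alpha,\ \alpha+1\},\qquad e\in\{1,\ v'_{K/2-2},\ \alpha',\ \alpha+1\}.$$
Thus $e=\alpha+1$. This gives the common root $\lambda_*$, which is a simple root of $A_2$. The claim follows.

Each $A_i$ has degree at most $N/9$. In a Bézout representation, we can reduce the multipliers of $A_2$ and $A_3$ modulo $A_1$, which keeps $\deg g_i\le M$. We therefore attain every $H$ of degree less than $D+M$ that vanishes at $\lambda_*$ and at all $\lambda_\nu$, with $\Psi_0=0$.

*Step 4: The remaining values.* We now prescribe values at nodes, subject to (10). All unspecified values are zero. Each nonzero value below occurs at a node where the relevant $W_\nu$ is a unit. For nodes in $\mathcal L$, this holds because the integers $\alpha',\dots,\alpha+1$ are distinct modulo $p$. For the nodes $\nu_i*\nu_j$ it follows from (G3), and on the line $\nu_2$ we have $W_2=1$. The values are thus attained over $\mathbb Z_{(p)}$ by multiples of $W_\nu$ of degree at most $N/5+2K$.

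First, let $g_i(\nu_j)=b_{ij}$ be any symmetric matrix, and let $g_i(\nu_i*\nu_j)=-b_{ij}/2$. Four coefficients of $\Psi_0$ are nonzero multiples of $b_{11},b_{12},b_{23},b_{33}$. The fifth is $2a_1a_3b_{13}+a_2^2b_{22}$, while
$$H(\lambda_*)=a_1a_3b_{13}\Big(2\varepsilon+\varepsilon^r\big(1+\tfrac{r(r+1)}2\big)\Big)+a_2^2b_{22}\big(\varepsilon+r\varepsilon^r\big).$$
These two expressions are independent, since $1+\frac{r(r+1)}2-2r=\frac{(r-1)(r-2)}2\not\equiv0$. Hence $\Psi_0$ and $H(\lambda_*)$ can be prescribed freely.

Next, fix $\nu\in\mathcal L\setminus\{\nu_2\}$ and set $g_2(\nu*\nu_2)=1$. If $\nu$ is central, set $g_\nu(\nu*\nu_2)=-1$. Otherwise, set $g_2(\nu)=g_\nu(\nu_2)=-1$. In both cases, $\Psi_0=0$, $H(\lambda_*)=0$, and $H(\lambda_{\nu'})=0$ for $\nu'\notin\{\nu,\nu_2\}$. On the other hand,
$$H(\lambda_\nu)=a_2\,\phi(\nu*\nu_2)\ne0,$$
by (G2) with $\nu''=0$.

We can therefore prescribe $\Psi_0$ and all but one of the $K+1$ values of $H$. Together with Step 3, this gives corank at most one. ∎

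### D. Proof of Proposition 3

Fix $z_*$ as in Lemma 10. Let $w$ be a convex function on $[1,\infty)$ that vanishes on $[\alpha,\infty)$ and is affine on each positive edge, with distinct negative integer slopes. For integers $1\le e<\alpha$, put $\hat w(e):=w(e)$ at corners and $\hat w(e):=w(e)+\frac12$ elsewhere.

Define $\hat w$ on $\alpha'<e\le0$ by the mirror image of this construction. Multiply these latter values by a positive constant so that $\hat w(0)=\hat w(1)$.

Let $z_e$ be the Lagrange polynomials for the points $Ne$, where $\alpha'\le e\le\alpha$. Their degree is $p-2$. Set
$$z_{\zeta,\rho}:=z_*+\rho\,\zeta^{\hat w(1)}z_1+\sum_{\alpha'<e<\alpha,\ e\ne1}\zeta^{\hat w(e)}z_e .$$
Properties 1 and 2 follow from (11).

Let $z=z_{\zeta,\rho}$ and $2\le j\le2\alpha-1$. The coefficient of $Y^j$ in $\Phi_z(b)$ is
$$\sum_{e+e'=j,\ e,e'\ge1}b(Ne,Ne')\,(Qz)(Ne)\,(Qz)(Ne').$$
The integer-valued function $w(e)+w(j-e)$ is minimal exactly on the largest interval that is symmetric about $j/2$ and contained in one edge. At least one endpoint $v$ of this interval is a corner.

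The pair $\{v,j-v\}$ therefore contributes a power of $\zeta$ at most $\frac12$ above the minimum. Every other pair contributes a power at least $1$ above it. Also, $Q(Ne)\ne0$ for every integer $e$. After division by a power of $\zeta$, the coefficient thus converges, as $\zeta\to0$, to a nonzero multiple of the value of $b$ at the end point $(Nv,N(j-v))$.

By (4), the same argument applies to the coefficients of $Y^j$ at infinity, for $2\alpha'+1\le j\le0$. In total, we obtain $2p-6$ end points, which are distinct as unordered pairs.

Evaluation at these points is linearly independent on $\mathcal S$, by Lemma 9 over $\mathbb Q$. To isolate $(\nu,Ne)$ when $e$ is not a corner, take
$$g_\nu=\frac{W_\nu(k)}{k-Ne}\,P(k)P(N-1-\nu-k),$$
and let the other $g_{\nu'}$ vanish. This is nonzero at $Ne$, because each $\nu*\nu'$ equals $-1$ modulo $N$. To isolate $(\nu,\nu')$ with $\nu,\nu'\in\mathcal L$, use multiples of $W_\nu$ and $W_{\nu'}$ with $g_\nu(\nu')=g_{\nu'}(\nu)=1$, with value $-\frac12$ at $\nu*\nu'$, and with value zero at the other nodes.

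Finally, let $\pi:\mathcal W\to\mathcal C$ be any linear left inverse of multiplication by $Y^{2\alpha}x^{2p}$. Then $\pi\Phi_z\to\Psi$ as $\zeta\to0$. The limiting evaluations vanish on $\mathcal S_0$. By Lemma 10, they and $\Psi$ have joint rank at least
$$(2p-6)+(2D+N+4)=\dim\mathcal W-1 .$$

All limits are uniform for $\rho$ in compact subsets of $\mathbb R\setminus\{0\}$. Hence $\operatorname{rank}\Phi_z\ge\dim\mathcal W-1$ for small $\zeta>0$. The range of $\Phi_z$ lies in the hyperplane $\ker\ell_z$, so the two are equal. ∎
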